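# Staying in the Basin: Sharp Valley Walls Synchronize Quantization-Aware Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training (QAT) evaluates gradients at quantized weights and applies them to latent full-precision weights. Li, Ma and Cui recently explained its success geometrically: when the quantized model lies outside a low-loss *basin* around a *river*, the valley wall pushes it back. We ask whether it then stays there. On a high-dimensional version of their model landscape, the answer changes when the wall is exactly twice as curved as the river. Below this ratio, the mean squared distance from the deployed model to the river is bounded independently of the dimension $d$, and we compute it. Above it, the weights flip in unison, and the deployed model is thrown a distance of order $\sqrt d$ in almost every window of $O(\log d)$ steps. This holds for generic minimizers, every initialization, and arbitrarily small or slowly decaying learning rates, even when plain rounding lands inside the basin. For one very sharp wall we identify the limit: QAT samples the *worst* unbiased rounding of the minimizer. It spends a fraction $R/\rho$ of its time in a basin of width $R$, where $\rho$ is the rounding radius, and its loss is about $d$ times that of round-to-nearest.

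## 1 Introduction

A trained network can be moved to a low-bit grid by rounding it once, as in post-training quantization (PTQ), or by training it further through the quantizer $Q$. The usual form of the second option is the straight-through estimator (STE) [2],
$$
w_{k+1}=w_k-\eta_k\nabla f(Q(w_k)). \tag{1}
$$
The model that gets deployed is $q_k=Q(w_k)$.

Li, Ma and Cui [1] study (1) on a landscape with a low-loss river, a nearly flat basin of width $R$ around it, and steep walls outside. They prove that $q_k$ enters the basin in finite time. Their theorem stops at the first entry. It also requires $R$ to exceed twice the rounding radius $\rho$, which is $\sqrt d/2$ grid steps. If a river has only a few normal directions, ordinary rounding typically lands within $O(1)$ grid steps of it.

Does QAT remain in a basin that rounding already finds? And does a steeper wall hold it there more firmly?

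We show that a steep wall does the opposite. Curvature along the river brings every latent weight to a rounding threshold, where its deployed value flips back and forth. The wall acts on all these weights at once. If it is too steep, each correction flips too many of them, and the next correction is larger. A smaller learning rate does not help, because it packs the latent weights proportionally closer to the thresholds. Our contributions are as follows:

- We prove a phase transition at curvature ratio $\mu=2$, independent of the learning rate and the initialization. Below it we give a formula for the long-run mean squared distance to the river, which is $O(1)$. Above it this quantity is at least of order $d/\log d$ (Theorem 1).
- For one very sharp wall we show that the basin is occupied at most a fraction $R/\rho+o(1)$ of the time, even if it has a flat floor. For a quadratic wall this is an equality, and the deployed weights follow the unbiased rounding with the largest expected loss (Theorem 2).
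- It follows that a width of order $\rho$, as assumed in [1], is necessary for staying in the basin, even when the river has codimension one.

### 1.1 Related Work

**Oscillations in QAT.** Nagel et al. [3] showed that latent weights gather at thresholds, and that a smaller learning rate does not remove the flips of a single weight. The flips have been credited with robustness [4] and blamed for injecting noise into other weights [5]. We determine how the flips of different weights become correlated.

**Theory of straight-through estimators.** Li et al. [6] bound the loss of averaged latent weights. Apart from [1], the closest work is that of Eamaz [7]. For one trained layer, it bounds the average deployed excess loss by the squared grid spacing, with a sharp worst-case constant. It also constructs two runs of one network in which every weight flips at every step, one at the lowest loss and one at the highest. Thus coherent flipping is known to be possible. Our results give a sharp condition under which it is forced from every start.

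Ichikawa et al. [8] derive high-dimensional limits for one-pass stochastic training with isotropic inputs. Xu et al. [9] postulate uniformly distributed positions inside quantization cells, and observe that small steps do not guarantee descent. The uniform distribution that we use lives at the scale of one update, and we prove it.

**Sigma-delta modulation and synchronization.** A flipping weight is a first-order sigma-delta modulator. We borrow its description by a rotation and a sawtooth function from Gray [10], and the projection of invariant sets to a torus from Güntürk and Thao [11]. Mean-field theories of neural populations predict that strong delayed inhibition causes collective oscillation [12, 13], and our mechanism is of this kind. Our system is finite and noiseless, so the main difficulty is to exclude every exceptional orbit that avoids the instability. The constant 2 is the stability limit of gradient descent, familiar from the edge of stability [14]. The rounding in Theorem 2 is the classical comonotone coupling [15].

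## 2 A High-dimensional River-valley-basin Landscape

We measure weights in grid steps, so $Q(w)=\lfloor w+\frac12\mathbf 1\rfloor$ and $\rho=\sqrt d/2$. After an integer translation, the full-precision minimizer is $x\in(0,1)^d$. Let $N\subset\mathbb R^d$ be a subspace of dimension $n\ge1$ with orthogonal projector $P$. The river and the basin are
$$
\mathcal M=x+N^\perp,\qquad \mathcal T=\{w:\operatorname{dist}(w,\mathcal M)\le R\}.
$$
For a sharpness $\mu\ge1$ and a floor radius $0\le r\le R$, the loss is
$$
f(w)=\tfrac12\|w-x\|^2+\tfrac{\mu-1}{2}\bigl(\operatorname{dist}(w,\mathcal M)-r\bigr)_+^2 . \tag{2}
$$
This is a $d$-dimensional form of Example 1 in [1], with the floor given the same curvature as the river. Rescaling $f$ only rescales the learning rate, so $\mu$ is the *ratio* of wall curvature to river curvature. We write $\kappa=\mu-1$.

The loss (2) satisfies Assumption 1 of [1]. Its gradient is tangential on $\mathcal M$. It varies by at most $\frac12R^2+\frac\kappa2(R-r)^2$ across the basin. Outside the basin its outward slope is at least $R+\kappa(R-r)$.

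Distances of order $\rho$ are the largest that can persist. If $\eta_k\le1/\mu$, then
$$
P(w_{k+1}-x)=(1-\lambda_k)P(w_k-x)-\lambda_kP(q_k-w_k)
$$
for some $\lambda_k\in[\eta_k,1]$. If also $\sum_k\eta_k=\infty$, this gives
$$
\limsup_k\operatorname{dist}(w_k,\mathcal M)\le\rho,\qquad \limsup_k\operatorname{dist}(q_k,\mathcal M)\le2\rho. \tag{3}
$$

Our first theorem uses the following conditions. Here $|t|_{\mathbb T}$ is the distance from $t$ to $\mathbb Z$.

**Assumption 1.** There are constants $M\ge1$ and $\alpha\in(0,\frac12)$ such that the following hold.

- **(Dense normals)** Every $z\in N$ satisfies $\|z\|_\infty\le M\|z\|/\sqrt d$.
- **(Generic minimizer)** We have $x\in[\alpha,1-\alpha]^d$, and $1,x_1,\dots,x_d$ are rationally independent. All but $d/(4M^2)$ of the coordinates satisfy $|jx_i|_{\mathbb T}>4d^{-1/10}$ for every integer $1\le j\le\log^2d$.
- **(Small steps)** We have $0<\eta_k\le\alpha/(120M^2\mu^2)$, $\sum_k\eta_k=\infty$ and $\eta_{k+1}/\eta_k\to1$.

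The first condition gives $P_{ii}\le M^2/d$ and $n\le M^2$. It holds with $M=\sqrt n$ when $N$ is spanned by orthogonal sign vectors. By Markov's inequality, the second holds with probability $1-o(1)$ when the $x_i$ are independent and uniform on $[\alpha,1-\alpha]$. The third allows constant steps, and steps proportional to $(k+1)^{-a}$ with $0<a\le1$.

For such random $x$, the rounding errors are independent and centered, so $\mathbb E\operatorname{dist}(Q(x),\mathcal M)^2\le n/4$. Round-to-nearest therefore lands in the basin with high probability as soon as $R\to\infty$.

## 3 QAT after the First Entry

### 3.1 A Phase Transition at Sharpness Two

Let $\sigma(t)=t-\lfloor t\rfloor-\frac12$ be the sawtooth function, applied to vectors coordinatewise. For $1\le\mu<2$, put $a_0=-1$ and $a_j=\mu(-\kappa)^{j-1}$ for $j\ge1$, and define the bounded function
$$
V_\mu(t)=\int_0^1\Bigl(\sum_{j\ge0}a_j\,\sigma(\theta-jt)\Bigr)^2d\theta .
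$$

**Theorem 1 (Synchronization threshold).** *Fix $M,\alpha,\mu$, let $r=0$, and suppose that Assumption 1 holds. Run (1) from any $w_0$, and write $D_k=\operatorname{dist}(q_k,\mathcal M)$.*

*(a) If $1\le\mu<2$, every limit point of $\frac1T\sum_{k<T}D_k^2$ as $T\to\infty$ equals*
$$
\sum_{i=1}^dP_{ii}V_\mu(x_i)+O(d^{-1/5}),\qquad\text{and}\qquad\int_0^1V_\mu(t)\,dt=\frac1{6(2-\mu)} .
$$

*(b) If $\mu>2$ and $d$ is large, the set of $k$ for which*
$$
\max_{0\le j\le C\log d}D_{k+j}\le c\sqrt d
$$
*has upper density at most $1/d$. In particular, $\liminf_T\frac1T\sum_{k<T}D_k^2\ge c'd/\log d$.*

*All constants, including the lower bound on $d$, are positive and depend only on $M,\alpha,\mu$.*

For random $x$ as above, letting $d\to\infty$ and then $\alpha\to0$ turns the value in (a) into $n/(6(2-\mu))$. At $\mu=1$ this is the value $n/6$ of independent stochastic rounding. It diverges at the threshold.

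**Corollary 1 (Time outside the basin).** *In the setting of Theorem 1, if $\mu<2$, the set $\{k:q_k\notin\mathcal T\}$ has upper density $O(R^{-2})$. If $\mu>2$ and $R\le d^\beta$ for a fixed $\beta\in(0,\frac12)$, then for large $d$ its lower density is at least a positive constant depending only on $M,\alpha,\mu,\beta$.*

For a basin of width $d^{1/4}$, say, both rounding and QAT succeed when $\mu<2$. When $\mu>2$, rounding still succeeds, while QAT is outside the basin a constant fraction of the time.

The proof, in Appendix A, measures latent weights from their thresholds in units of $\eta_k$. As long as all of them are within one unit of their thresholds, the normal component obeys the exact recursion
$$
s_{k+1}=(1-\mu)s_k+\mu g_k,
$$
where $g_k$ is a sum of sawtooth terms. This is perturbed gradient descent across the valley. Its step size is the reciprocal of the curvature *along the river*, whatever the value of $\eta_k$.

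Instability of this recursion does not by itself prove (b). An unstable forced recursion always has a bounded solution, and $g_k$ depends on the orbit. We show that following such a solution imposes a new constraint on the state every $O(\log d)$ steps. The states that satisfy all these constraints have tiny volume, and no orbit can visit them often.

### 3.2 Very Sharp Walls Select the Worst Rounding

We now take one wall, with $N=\operatorname{span}(\mathbf 1)$. We allow a floor of any radius $r\le R$, and we no longer keep $x$ away from the grid. The *comonotone rounding* of $x$ uses a single uniform variable $U\in[0,1]$ for all coordinates:
$$
q^U_i=\mathbb 1[U\le x_i].
$$
Every random $q\in\{0,1\}^d$ with mean $x$ satisfies $\mathbb E\,q_iq_j\le\min(x_i,x_j)$, and $q^U$ attains all these bounds. So for $r=0$ it has the largest expected loss among all such roundings.

**Theorem 2 (Occupation of the basin).** *Let $N=\operatorname{span}(\mathbf 1)$, and let $x$ be uniform on $(0,1)^d$. Fix $\theta,\varepsilon\in(0,1)$, and let $R=\theta\rho$ and $0\le r\le R$. For every large $d$ there is $\mu_0$ such that, with probability at least $1-\varepsilon$, the following hold for all $\mu\ge\mu_0$, all constant steps $0<\eta\le1/\mu$ and all $w_0$.*

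*(a) The set $\{k:q_k\in\mathcal T\}$ has upper density at most $R/\rho+\varepsilon$.*

*(b) If $r=0$ and $\eta$ is small enough in terms of $x$ and $\mu$, every limit of the empirical distributions of $\operatorname{dist}(q_k,\mathcal M)/\rho$ is within Kolmogorov distance $\varepsilon$ of the uniform law on $[0,1]$.*

*For $r=0$ one can take $\mu_0=C(\varepsilon)d$. Moreover, for $r=0$, fixed $d$ and almost every $x$, with $\eta$ as in (b), all limits of the empirical distributions of $q_k$ converge to the law of $q^U$ as $\mu\to\infty$.*

The proof is in Appendix B. In case (b), the mean squared distance to the river is $(1+O(\varepsilon))\,d/12$, against an expected $1/12$ for round-to-nearest. The long-run loss of QAT is then about $\mu d/24$, and the expected loss of round-to-nearest is $(d+\kappa)/24$. For $\mu\gg d$, running QAT from the exact minimizer multiplies the deployed loss by a factor of about $d$.

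Part (a) and (3) determine the order of the width needed for staying. Every basin with $R>2\rho$ eventually retains the deployed model. With sufficiently sharp walls, a basin with $R=o(\rho)$ holds it for a vanishing fraction of the time.

## 4 Discussion

The inward gradient identified in [1] returns the deployed model to the basin. Once many weights sit at their thresholds, the same gradient can expel it. Our results suggest three signatures to look for in practice. First, flips should become correlated along dense Hessian outliers that exceed twice the bulk curvature. Second, decaying the learning rate should not reduce the resulting excursions. Third, when such outliers are large, an early deployed checkpoint can be much better than a late one.

**Limitations.** We treat full gradients, an unbounded uniform grid, and straight rivers of bounded codimension with isotropic curvature along them. Minibatch noise may suppress synchronization, and we report no experiments. The results concern long-run frequencies and do not bound the transient. Theorem 1 excludes $\mu=2$ and minimizers with coordinates near grid points. Its lower bound $d/\log d$ is a logarithm below the upper bound from (3). For fixed $\mu$, the transition concerns the distance to the river, and the total loss is of order $d$ on both sides. For $r>0$, we give no explicit bound on $\mu_0$ in Theorem 2.

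## Appendix A. Proofs in Section 3.1

Both appendices use the Kronecker–Weyl theorem in the following form. If $1,x_1,\dots,x_d$ are rationally independent, the only invariant probability measure of the rotation by $x$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ is the uniform one. Moreover, every orbit enters a given nonempty open set within a time that does not depend on its starting point.

In this appendix, $c,C>0$ depend only on $M,\alpha,\mu$. Let $H=I+\kappa P$ be the Hessian, and set
$$
u_k=\frac{w_k-\frac12\mathbf 1}{\eta_k},\qquad b_k=H^{-1}u_k,\qquad z_k=u_k-b_k=\frac\kappa\mu Pu_k,\qquad e_k=P(q_k-x).
$$
Then $D_k=\|e_k\|$ and $q_k=\lfloor\eta_ku_k\rfloor+\mathbf 1$. With $\gamma_k=\eta_k/\eta_{k+1}\to1$, the update reads $u_{k+1}=\gamma_k\bigl(u_k-H(q_k-x)\bigr)$.

### A.1 Auxiliary Lemmas

**Lemma 1 (Confinement).** *Let $C_0=60M^2\mu^2/\alpha$. For all large $k$, we have $\|u_k\|_\infty\le C_0$, $\|z_k\|_\infty\le C_0$ and $q_k\in\{0,1\}^d$. The only property of $x$ needed is $x\in[\alpha,1-\alpha]^d$.*

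*Proof.* The number $q_{k,i}-x_i$ is positive exactly when $u_{k,i}\ge0$, and
$$
\alpha\le|q_{k,i}-x_i|\le1+\eta_k|u_{k,i}|. \tag{4}
$$
Put $E_k=\|u_k\|_{H^{-1}}$. Using $H\preceq\mu I$ and $\eta_k\mu\le1$,
$$
\gamma_k^{-2}E_{k+1}^2-E_k^2\le\sum_i|q_{k,i}-x_i|\,(\mu-|u_{k,i}|)\le2\mu d-\alpha\|u_k\|_1 . \tag{5}
$$
For the last inequality, note that $|q_{k,i}-x_i|\le2$ whenever $|u_{k,i}|\le\mu$.

Let $E_*=4\mu d/\alpha$. If $E_k\ge E_*$, then (5) and $\|u_k\|_1\ge E_k$ give $E_{k+1}\le\gamma_k(E_k-\alpha/4)$. So $\eta_kE_k$ drops by at least $\alpha\eta_k/4$, and hence $E_k<E_*$ infinitely often. For large $k$, the case $E_k<E_*$ gives $E_{k+1}\le2E_*$, and the case $E_*\le E_k\le2E_*$ gives $E_{k+1}\le E_k$. Thus $u_k$ is bounded, and $b_{k+1}=b_k-(q_k-x)+o(1)$.

Let $Z=1+\limsup_k\|z_k\|_\infty$, and take $k$ large. If $|b_{k,i}|\ge Z$, then $u_{k,i}$ has the sign of $b_{k,i}$ and $|u_{k,i}|\le2|b_{k,i}|$. By (4),
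$$
|b_{k+1,i}|\le\max(|b_{k,i}|-\alpha,\,1)+o(1).
$$
If $|b_{k,i}|<Z$, then $|b_{k+1,i}|\le2Z+1+o(1)$. So eventually $\|b_k\|_\infty\le4Z$ and $\|u_k\|_\infty\le5Z$.

It follows that $E_k^2\le5Z\|u_k\|_1$, and (5) gives $\limsup E_k^2\le10\mu Zd/\alpha$. Since the normals are dense, $\|z_k\|_\infty^2\le M^2\mu E_k^2/d$. Therefore $(Z-1)^2\le10M^2\mu^2Z/\alpha$, which implies $5Z\le C_0$. Finally, $\eta_kC_0\le\frac12$ gives $q_k\in\{0,1\}^d$. ∎

**Lemma 2 (Stationary orbits).** *Every sequence of horizons $T\to\infty$ has a subsequence along which the empirical laws of finite blocks of $(u_k,q_k)_{k<T}$ converge weakly to those of a stationary process indexed by $\mathbb Z$. Almost surely, this process satisfies the bounds of Lemma 1 and*
$$
u_{k+1}=u_k-H(q_k-x),\qquad q_{k,i}=\mathbb 1[u_{k,i}\ge0]. \tag{6}
$$
*Its phase $\phi=b_0\bmod\mathbb Z^d$ is uniform on $\mathbb T^d$, and for every Borel set $A$,*
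$$
\mathbb P(u_0\in A)\le\operatorname{vol}(A). \tag{7}
$$

*Proof.* Stationary limits exist by Lemma 1 and compactness. The bounds, the recursion and the inequalities $(2q_{k,i}-1)u_{k,i}\ge0$ pass to the limit. Since $b_{k+1}\equiv b_k+x\pmod{\mathbb Z^d}$, the law of $\phi$ is invariant under the rotation, hence uniform. If $u_0\in A$, then $\phi$ lies in the projection of $H^{-1}A$ to the torus. This projection has measure at most $\operatorname{vol}(A)/\det H$, which proves (7). By (7), ties $u_{k,i}=0$ have probability zero. ∎

Because $q_k$ eventually takes finitely many values, the frequencies of its finite patterns converge along the subsequence. So it suffices to prove Theorem 1 and Corollary 1 for the stationary process, with probabilities in place of densities. From now on we work with this process and take $d$ large. Put $\mathcal Z=\{z\in N:\|z\|_\infty\le C_0\}$. We have
$$
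u_k\equiv\phi+kx+z_k\pmod{\mathbb Z^d},\qquad z_k\in\mathcal Z,\qquad z_{k+1}-z_k=-\kappa e_k. \tag{8}
$$
The shift $z_k$ depends on $\phi$, so we need estimates that hold for all shifts at once.

**Lemma 3 (Uniform cancellation).** *Let $\mathcal A\subset\mathbb R^d$ be a deterministic set covered by $d^{C}$ balls of radius $1/d$ in $\ell_\infty$. There is a set of "good" phases, of measure at least $1-d^{-10}$, on which for all $a,a'\in\mathcal A$,*
$$
\|P\sigma(\phi+a)\|\le\log d,
$$
$$
\|P\sigma(\phi+a)-P\sigma(\phi+a')\|\le d^{-1/5}\quad\text{if }\|a-a'\|_\infty\le d^{-0.45}.
$$

*Proof.* Let $v$ range over an orthonormal basis of $N$ and its negatives. Let $a$ lie in the ball with center $y$, and put $y^\pm=y\mp\operatorname{sgn}(v)/d$. Since $\sigma(t)-t$ is nonincreasing,
$$
\langle v,\sigma(\phi+y^-)\rangle-\tfrac2{\sqrt d}\le\langle v,\sigma(\phi+a)\rangle\le\langle v,\sigma(\phi+y^+)\rangle+\tfrac2{\sqrt d}.
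$$
It therefore suffices to control the polynomially many points $y^\pm$, and the pairs of them at distance at most $2d^{-0.45}$.

At one point, $\langle v,\sigma(\phi+y^\pm)\rangle$ is a sum of independent centered terms. By Hoeffding's inequality, it exceeds $\log d/(2M)$ with probability at most $\exp(-c\log^2d)$.

For a pair, note that $\sigma(\phi_i+t)-\sigma(\phi_i)$ is centered and has variance at most $|t|$. So the difference of the two sums has variance at most $2d^{-0.45}$, with terms bounded by $M/\sqrt d$. By Bernstein's inequality, it exceeds $d^{-1/5}/(2M)$ with probability at most $\exp(-cd^{0.05})$.

Call $\phi$ good if none of these finitely many events occurs. A union bound and $\sqrt n\le M$ finish the proof. ∎

Let $c_0=\alpha/(2M\mu)$ and $k_0=\lceil2C_0/\alpha\rceil$. Call step $k$ *quiet* if $\|e_k\|\le c_0\sqrt d$, and *regular* if $u_k\in[-1,1)^d$. Define
$$
s_k=P(u_k-x+\tfrac12\mathbf 1),\qquad g_k=P\sigma(u_k),\qquad z^*=\tfrac\kappa\mu P(x-\tfrac12\mathbf 1)\in\mathcal Z,
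$$
so that $z_k=z^*+\frac\kappa\mu s_k$. For $m\in\mathbb R^d$, write $[m-\mathbf 1,m)$ for the box $\prod_i[m_i-1,m_i)$.

**Lemma 4 (Linear regime).** *A step that follows $k_0$ consecutive quiet steps is regular. So is a step that follows a regular quiet step. If step $k$ is regular, then $u_{k+1}\in[x-\mathbf 1,x)-\kappa e_k$ and*
$$
e_k=s_k-g_k,\qquad s_{k+1}=-\kappa s_k+\mu g_k. \tag{9}
$$
*If step $k+1$ is also regular, then*
$$
e_{k+1}=-\kappa e_k+g_k-g_{k+1}. \tag{10}
$$

*Proof.* We have $u_{k+1}=(u_k-q_k)+x-\kappa e_k$. On a quiet step, $\|\kappa e_k\|_\infty\le\alpha/2$. A coordinate in $[-1,1)$ has $u_{k,i}-q_{k,i}\in[-1,0)$, so it stays in $[-1,1)$. Any other coordinate moves toward this interval by an amount between $\alpha/2$ and $1$. This proves the first two claims, and the same formula for $u_{k+1}$ gives the box.

On a regular step, $q_k=\lfloor u_k\rfloor+\mathbf 1=u_k-\sigma(u_k)+\frac12\mathbf 1$, so $e_k=s_k-g_k$. Combining this with $s_{k+1}=s_k-\mu e_k$ gives (9) and (10). ∎

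### A.2 Proof of Theorem 1(a)

Here $0\le\kappa<1$.

**Step 1: Comparison with a continuous recursion.** Let $\Pi$ clip each coordinate to $[0,1]$. Define
$$
m_0=x,\qquad m_{k+1}=m_k-\Pi m_k+x+z_{k+1}-z_k .
$$
Let $\tilde u_k$ be the point of $[m_k-\mathbf 1,m_k)$ congruent to $u_k$ modulo $\mathbb Z^d$, and let $\tilde q_{k,i}=\mathbb 1[\tilde u_{k,i}\ge0]$.

For real $m$, the map $t\mapsto t-\mathbb 1[t\ge0]$ sends $[m-1,m)$ into $[m-\Pi m-1,\,m-\Pi m)$. This is checked separately for $m\le0$, $0<m<1$ and $m\ge1$. Consequently,
$$
\tilde u_{k+1}=\tilde u_k-\tilde q_k+x+z_{k+1}-z_k,
$$
which is the recursion that $u_k$ satisfies. Whenever $q_{k,i}\ne\tilde q_{k,i}$, the integer $|u_{k,i}-\tilde u_{k,i}|$ drops by one, and otherwise it is unchanged. Therefore
$$
\sum_{k\ge0}\|q_k-\tilde q_k\|^2\le(C_0+1)d,\qquad\|m_k\|_\infty\le2C_0+2. \tag{11}
$$

Put $\xi_k=\tilde u_k-m_k+\frac12\mathbf 1=\sigma(u_k-m_k)$. Then $\tilde q_k=\Pi m_k+\xi_k-\xi_{k+1}$. With $\zeta_k=P(\xi_k-\xi_{k+1}+q_k-\tilde q_k)$, we obtain
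$$
e_k=P(\Pi m_k-x)+\zeta_k,\qquad m_{k+1}=m_k-H(\Pi m_k-x)-\kappa\zeta_k .
$$
By (11), each coordinate of $\Pi m_k-x$ is the corresponding coordinate of $m_k-x$ times a factor in $[\alpha/(2C_0+3),1]$. Hence
$$
\begin{aligned}
\|m_k-x-H(\Pi m_k-x)\|_{H^{-1}}^2&\le\|m_k-x\|_{H^{-1}}^2-(2-\mu)\langle m_k-x,\Pi m_k-x\rangle\\
&\le(1-c)^2\|m_k-x\|_{H^{-1}}^2 .
\end{aligned}
$$
So $\|m_{k+1}-x\|_{H^{-1}}\le(1-c)\|m_k-x\|_{H^{-1}}+\|\zeta_k\|$. Young's convolution inequality and (11) now give, for every $k_1$,
$$
\sum_{k<k_1}\|e_k\|^2\le C\sum_{k<k_1}\|\zeta_k\|^2\le C_1\Bigl(d+\sum_{k\le k_1}\|P\xi_k\|^2\Bigr), \tag{12}
$$
where the sums start at $k=0$ and $C_1$ does not depend on $k_1$.

**Step 2: Entering the linear regime.** Fix $k_1=(k_0+1)(\lceil2C_1/c_0^2\rceil+1)$ and $J=2\lceil\log^2d\rceil$. Let $\mathcal A$ consist of two families:

- the vectors $kx+z$, for $0\le k\le J$ and $z\in\mathcal Z$;
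- the vectors $kx+z_k-m_k$, for $0\le k\le k_1$ and all choices of $z_0,\dots,z_k\in\mathcal Z$.

In $\ell_\infty$, the vector $m_k$ is a $2k$-Lipschitz function of $(z_0,\dots,z_k)$. These parameters have bounded dimension, so Lemma 3 applies.

Suppose that $\phi$ is good. By (8), $\|P\xi_k\|\le\log d$ for $0\le k\le k_1$, and $\|g_k\|\le\log d$ for $0\le k\le J$. The right side of (12) is then at most $2C_1d$. So at most $2C_1/c_0^2$ of the first $k_1$ steps fail to be quiet, and some $k_0+1$ consecutive ones are quiet. The last of these is regular. By Lemma 4 and the inequality $\kappa c_0\sqrt d+2\log d\le c_0\sqrt d$, all later steps up to $J$ are regular and quiet.

**Step 3: The second moment.** For good $\phi$, (9) gives $\|s_k\|\le C\log d$ for $J/2\le k\le J$. In this range $\|z_k-z^*\|_\infty\le d^{-0.45}$, so $g_k=P\sigma(\phi+kx+z^*)+O(d^{-1/5})$. Solving (9) forward from $J/2$ gives
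$$
e_J=Y+O(d^{-1/5}),\qquad Y=P\sum_{j\ge0}a_j\,\sigma\bigl(\phi+(J-j)x+z^*\bigr).
$$
The vector to which $P$ is applied has independent centered coordinates with variances $V_\mu(x_i)$. Thus $\mathbb E\|Y\|^2=\sum_iP_{ii}V_\mu(x_i)\le C$. Both $\|e_J\|^2$ and $\|Y\|^2$ are always $O(d)$, so bad phases contribute $O(d^{-9})$. This proves the formula for $\mathbb E\|e_J\|^2$.

If $\theta$ and $t$ are independent and uniform, the variables $\theta-jt\bmod1$ are pairwise independent and uniform. Hence
$$
\int_0^1V_\mu=\frac1{12}\sum_{j\ge0}a_j^2=\frac1{12}\Bigl(1+\frac{\mu^2}{1-\kappa^2}\Bigr)=\frac1{6(2-\mu)}.\qquad∎
$$

### A.3 Proof of Theorem 1(b)

Here $\kappa>1$. Set
$$
L=\lceil\log_\kappa d\rceil,\qquad p=10(n+2),\qquad W=(p+2)L,\qquad\delta=d^{-1/10}.
$$
Then $W\le\log^2d$. Apply Lemma 3 to $\mathcal A=\{kx+z:-1\le k\le W,\ z\in\mathcal Z\}$. We prove that
$$
\mathbb P(\text{steps }-k_0-1,\dots,W\text{ are all quiet})\le1/d. \tag{13}
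$$
This gives the density bound. By stationarity it also gives $\mathbb E\|e_0\|^2\ge(1-1/d)\,c_0^2d/(W+k_0+2)$.

**Step 1: Quiet orbits stay very close to the river.** Let $A$ be the set of $u_0\in\mathbb R^d$ whose phase is good and whose orbit under (6) is regular at steps $0,\dots,W$. It is defined by finitely many linear inequalities on each of finitely many pieces, so it and its projections are measurable. Regularity gives $\|z_k\|_\infty\le M$, so (8) holds on $A$.

For $u_0\in A$ and $0\le k\le W-L$, solve (9) backward from $k+L$. Since $\|s_{k+L}\|\le2\sqrt d$,
$$
s_k=\frac\mu\kappa\sum_{j=0}^{L-1}(-\kappa)^{-j}g_{k+j}+O(d^{-1/2}).
$$
Hence $\|s_k\|$ and $\|e_k\|$ are at most $C\log d$, and
$$
\|z_k-z_{k'}\|_\infty\le d^{-0.45}\qquad(0\le k,k'\le W-L). \tag{14}
$$
By (8), (14) and Lemma 3, we may replace $g_{k+j}$ by $P\sigma(u_k+jx)$ with error at most $d^{-1/5}$. For $0\le k\le pL$ this gives
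$$
s_k=\frac\mu\kappa\sum_{j=0}^{L-1}(-\kappa)^{-j}P\sigma(u_k+jx)+O(d^{-1/5}). \tag{15}
$$

Suppose that the event in (13) occurs and $\phi$ is good. By Lemma 4, steps $-1,\dots,W$ are regular. So $u_0\in A$, and the backward solution also gives $\|e_{-1}\|\le C\log d$. By Lemma 4 again, $u_0\in[x-\mathbf 1,x)+z$ for some $z\in N$ with $\|z\|_\infty\le\delta$. A $1/d$-net of these $z$ shows that $u_0$ lies in one of at most $(3d)^n$ fixed boxes
$$
B=z+\prod_i\,[x_i-1-\tfrac1d,\ x_i+\tfrac1d],\qquad\|z\|_\infty\le\delta .
$$
Each has volume at most $8$. By (7), it remains to show that a uniform point of such a box lies in $A$ with probability at most $2d^{-n-2}$. Indeed, $16(3d)^nd^{-n-2}+d^{-10}\le1/d$ for large $d$.

**Step 2: Coordinates that matter at only one time.** Fix a unit vector $v\in N$. At least $3d/(4M^2)$ of its coordinates satisfy $|v_i|\ge1/(2\sqrt d)$. Let $\mathcal I$ be the set of these coordinates that also satisfy $|jx_i|_{\mathbb T}>4\delta$ for $1\le j\le W$. By Assumption 1, $|\mathcal I|\ge d/(2M^2)$.

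For $i\in\mathcal I$ and $1\le l\le p$, let $t_{i,l}\in[x_i-1,x_i)$ be congruent to $-lLx_i$ modulo 1. These points are more than $4\delta$ from each other and from the ends of the interval. For $u_0$ uniform in $B$, define the disjoint sets
$$
F_l=\{i\in\mathcal I:|u_{0,i}-t_{i,l}|<\delta\}.
$$
By Chernoff's bound, all of them have size at least $c\delta d$, except with probability $p\exp(-c\delta d)\le d^{-n-2}$.

Condition on such sets $F_1,\dots,F_p$ and on all coordinates outside them. The offsets $\omega_i=u_{0,i}-t_{i,l}$, for $i\in F_l$, are then independent and uniform on $(-\delta,\delta)$. For $u_0\in A$ we have $u_k\equiv u_0+kx+z_k-z_0$. So (14) gives, for $0\le k\le pL$ and $0\le j<L$,
$$
|u_{k,i}+jx_i|_{\mathbb T}>2\delta\qquad\text{if }i\in F_l\text{ and }k+j\ne lL. \tag{16}
$$

**Step 3: Each set $F_l$ must satisfy a new constraint.** Let $u_0,\hat u_0\in A$ be compatible with the conditioning and agree on $F_1,\dots,F_{l-1}$. Their difference $h=u_0-\hat u_0$ is supported on $F_l\cup\dots\cup F_p$, and $\|h\|_\infty<2\delta$. Induction with (16) shows that $q_k=\hat q_k$ for all $k<lL$.

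Now take $k=lL$. Then $u_k-\hat u_k=h$, and $y=z_k-z_0$ is the same for both orbits. Regularity and (16) give
$$
\sigma(u_k+jx)-\sigma(\hat u_k+jx)=\begin{cases}h-(q_k-\hat q_k),&j=0,\\ h,&1\le j<L.\end{cases}
$$
Subtract the two instances of (15), and use $\frac\mu\kappa\sum_{j<L}(-\kappa)^{-j}=1-(-\kappa)^{-L}$. This gives
$$
Ph=\bigl(1-(-\kappa)^{-L}\bigr)Ph-\frac\mu\kappa P(q_k-\hat q_k)+O(d^{-1/5}).
$$
Since $\kappa^{-L}\|h\|\le2d^{-1/2}$, we conclude that $\|P(q_k-\hat q_k)\|\le Cd^{-1/5}$.

By (16), $q_k-\hat q_k$ is supported on $F_l$. For $i\in F_l$, the numbers $u_{k,i}-\omega_i-y_i$ and $\hat u_{k,i}-\hat\omega_i-y_i$ are the same integer. Taking the inner product with $v$, we find
$$
|G(\omega)-G(\hat\omega)|\le Cd^{-1/5},\qquad G(\omega)=\sum_{i\in F_l}v_i\,\mathbb 1[\omega_i+y_i\ge0]. \tag{17}
$$

**Step 4: Anti-concentration.** Fix the offsets on $F_1,\dots,F_{l-1}$. If they can be completed to a point of $A$, fix one completion $\hat u_0$, which also fixes $y$. Every choice of offsets on $F_l$ that can be completed further must satisfy (17).

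By (14), the indicators in $G$ are independent with means in $[\frac13,\frac23]$. So $G$ has variance at least $c\delta$, and its terms are bounded by $M/\sqrt d$. By the Berry–Esseen theorem, (17) has probability at most
$$
C\,\frac{d^{-1/5}+d^{-1/2}}{\sqrt\delta}\le d^{-1/10}.
$$
Applying Fubini's theorem successively for $l=1,\dots,p$, the conditional probability of $A$ is at most $d^{-p/10}=d^{-n-2}$. Together with Step 2, this is the bound required in Step 1. ∎

### A.4 Proof of Corollary 1

For $\mu<2$, apply Markov's inequality to Theorem 1(a).

For $\mu>2$, put $\ell=\lfloor\frac{1-2\beta}4\log_\kappa d\rfloor$. Suppose that $q_{k-k_0},\dots,q_k\in\mathcal T$, and that the phase $b_k\bmod\mathbb Z^d$ is good in the sense of A.3. Then step $k$ is regular and quiet. Induction with Lemma 4 gives
$$
\|e_{k+j}\|\le\kappa^j(d^\beta+C\log d)\le c_0\sqrt d\qquad(0\le j\le\ell).
$$

Let $W'=\ell+W+k_0+1$. By (13) and a union bound, with probability at least $\frac12$ all phases in $[0,W']$ are good and some step $\tau\in[\ell,W']$ is not quiet. On this event, every run of $k_0+1$ consecutive steps in $[\tau-\ell,\tau]$ contains one outside $\mathcal T$. By stationarity,
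$$
\mathbb P(q_0\notin\mathcal T)\ge\frac{\lfloor\ell/(k_0+1)\rfloor}{2(W'+1)}.
$$
Both $\ell$ and $W'$ are of order $\log d$, so the right side is bounded below. ∎

## Appendix B. Proof of Theorem 2

In this appendix, subscripts denote coordinates and a prime denotes the next step. Almost surely $1,x_1,\dots,x_d$ are rationally independent. We relabel so that $x_1>\dots>x_d$.

Put $X=\sum_ix_i$ and $S=\sum_iq_i$, so that $\operatorname{dist}(q,\mathcal M)=|S-X|/\sqrt d$. Then $q\in\mathcal T$ exactly when $j_-\le S<j_+$, where
$$
j_-=\lceil X-\theta d/2\rceil,\qquad j_+=\lfloor X+\theta d/2\rfloor+1 .
$$
By the Glivenko–Cantelli theorem, with probability $1-o(1)$ we have $x_j=1-j/d+o(1)$ uniformly in $j$, and $X/d=\frac12+o(1)$. We work on this event, where
$$
1\le j_-<j_+\le d,\qquad x_{j_-}-x_{j_+}=\theta+o(1). \tag{18}
$$

Let $u_i=(w_i-\frac12)/\eta$. To list all rounding thresholds, extend the indices to $\mathbb Z$ by
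$$
u_{j+d}=u_j-1/\eta,\qquad q_{j+d}=q_j-1,\qquad x_{j+d}=x_j-1 .
$$
Then $x_j$ is strictly decreasing and $q_j=\lfloor\eta u_j\rfloor+1$. Also,
$$
S=\#\{j\ge1:u_j\ge0\}-\#\{j\le0:u_j<0\}.
$$
The update (1) becomes
$$
u_j'=u_j-q_j+x_j-\frac\kappa d\,\psi(S-X),\qquad\psi(t)=\operatorname{sgn}(t)\,(|t|-r\sqrt d)_+ . \tag{19}
$$
A step is a *wall step* if $\psi(S-X)\ne0$. Every step outside $\mathcal T$ is a wall step. An index $j$ is *critical* at a step if $|u_j|<1$.

**Step 1: The latent weights become ordered.** For $i<j$, the difference $D=u_i-u_j$ satisfies
$$
D'=D-(q_i-q_j)+(x_i-x_j), \tag{20}
$$
because the wall term cancels. If $D\le0$, then $D'\ge D+x_i-x_j$. If $D>0$, then $q_i-q_j<\eta D+1$, so $D'>-1$. By periodicity, only finitely many pairs need to be considered. Hence, after a finite time,
$$
u_i>u_j-1\qquad\text{for all }i<j. \tag{21}
$$
It follows that $u_j\ge1$ forces $S\ge j$, and that $u_j\le-1$ forces $S<j$. Thus
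$$
q_j\ge1\iff S\ge j\qquad\text{unless }j\text{ is critical}. \tag{22}
$$

Applying (21) to the pairs $(i,j)$ and $(j,i+d)$ gives $|w_i-w_j|<2$ for $1\le i<j\le d$. By (3), the average of the $w_i$ is eventually within $1$ of $X/d$. We discard an initial segment, after which (21) holds, $|w_i-\frac12|\le\frac72$ for $1\le i\le d$, and $|q_j-x_j|\le5$ for all $j$. In particular, at most nine indices in each residue class modulo $d$ are ever critical.

**Step 2: A critical step is soon followed by a wall step.** We claim that there is $K_1$, independent of $\mu$, $\eta$ and $w_0$, with the following property. If an index $j\ge j_+$ or $j\le j_-$ is critical at step $k$, then one of the steps $k,\dots,k+K_1-1$ is a wall step. For $r=0$ every step is a wall step, since $X$ is irrational. In that case $K_1=1$ works for every $j$.

In general, suppose that no wall step occurs, so that $u_i'=u_i-q_i+x_i$.

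First let $j\ge j_+$, and consider the indices $j_+-d<i\le j_+$. They start with $u_i>-2$, by (21). A negative $u_i$ increases by at least $x_{j_+}>0$. A nonnegative $u_i$ is sent to a value at least $x_i-1$. So after a bounded time, $u_i\ge x_i-1$ holds and persists. For $i\le0$ this gives $u_i\ge0$. For $1\le i\le j_+$ it gives $u_i\ge0$ whenever the fractional part of $u_i$ lies in $(0,x_i)$. The fractional parts rotate by $x$, so these conditions hold simultaneously within a further bounded time. At that step $S\ge j_+$, so it is a wall step.

Now let $j\le j_-$, and consider $j_-\le i<j_-+d$. These start with $u_i<2$. A nonnegative $u_i$ decreases by at least $1-x_{j_-}>0$, and a negative one is sent below $x_i$. So $u_i<x_i$ after a bounded time. Within a further bounded time, the fractional parts lie in $(x_i,1)$ for all $j_-\le i\le d$. Then all these $u_i$ are negative and $S<j_-$, which is again a wall step. This proves the claim.

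**Step 3: Critical steps are rare.** For an integer $K\ge K_1$, put
$$
\Gamma=\min\bigl\{|lX+l'r\sqrt d|_{\mathbb T}:\ l,l'\in\mathbb Z,\ 1\le l\le K,\ |l'|\le l\bigr\}.
$$
Since $X$ is uniform modulo 1, we have $\mathbb P(\Gamma<t)\le6K^2t$ for deterministic $K$.

Suppose that an index as in Step 2 is critical at steps $k$ and $k+m$, where $K_1\le m\le K$. Sum (19) over these $m$ steps. At least one is a wall step, so the sum of the values of $\psi$ has modulus at least $\Gamma$. Hence
$$
\kappa\Gamma/d\le2+5K\le7K.
$$
If $\kappa>7Kd/\Gamma$, this is impossible. Then any $K$ consecutive steps contain at most $K_1$ at which the index is critical, so these steps have upper density at most $K_1/K$.

Choose a deterministic $K_1$ that is valid with probability at least $1-\varepsilon/3$, and let $K=\lceil72K_1/\varepsilon\rceil$. With probability at least $1-\varepsilon/3$ we have $\Gamma\ge\varepsilon/(18K^2)$. So we may take
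$$
\mu_0=2+126K^3d/\varepsilon ,
$$
which is at most $C(\varepsilon)d$ when $r=0$.

**Step 4: Proof of (a).** Let $\mathcal C$ be the set of steps at which some index congruent to $j_-$ or $j_+$ modulo $d$ is critical. Step 2 covers all such indices, so $\mathcal C$ has upper density at most $18K_1/K$. We claim that
$$
\mathbb 1[q\in\mathcal T]\le q_{j_-}-q_{j_+}+2\cdot\mathbb 1_{\mathcal C}. \tag{23}
$$
By (21), $q_{j_-}-q_{j_+}\ge-1$, which proves (23) on $\mathcal C$. If $q_{j_-}<q_{j_+}$, then with $t=q_{j_-}$ we have $u_{j_-+td}<0\le u_{j_++td}$. By (21), both indices are then critical. So outside $\mathcal C$ we have $q_{j_-}\ge q_{j_+}$. If in addition $q\in\mathcal T$, then (22) gives $q_{j_-}\ge1$ and $q_{j_+}\le0$. This proves (23).

Since $u_{j_-}-u_{j_+}$ is bounded, (20) shows that the time average of $q_{j_-}-q_{j_+}$ converges to $x_{j_-}-x_{j_+}$. Averaging (23) and using (18), the upper density of the steps in $\mathcal T$ is at most
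$$
\theta+o(1)+36K_1/K\le\theta+\varepsilon .
$$

**Step 5: Proof of (b) and the limit law.** Let $r=0$. For small $\eta$, Lemma 1 applies with $M=1$ and $\alpha=\min_i\min(x_i,1-x_i)$. So eventually $q\in\{0,1\}^d$. The latent weights are bounded and the Hessian is invertible, so the time average of $q$ converges to $x$.

By (22) and Step 3, every limiting frequency of $\{S\ge j\}$ is within $1/K$ of $x_j$, for $1\le j\le d$. The number $x_j$ is the probability that $S^U=\sum_iq_i^U$ is at least $j$. On the Glivenko–Cantelli event, uniformly in $U$,
$$
\frac{\operatorname{dist}(q^U,\mathcal M)}{\rho}=\frac{2|S^U-X|}{d}=|1-2U|+o(1).
$$
Since $|1-2U|$ is uniform on $[0,1]$, the Kolmogorov distance in (b) is at most $2/K+o(1)\le\varepsilon$.

Finally, fix $d$ and a rationally independent $x$. For $r=0$, Steps 1–3 do not use (18), and $\Gamma>0$ for every $K$. Outside a set of steps of upper density $d/K$, we have $q_j=\mathbb 1[S\ge j]$ for all $1\le j\le d$. The vector $q^U$ is the same function of $S^U$. As $\mu\to\infty$ we may let $K\to\infty$, so the limiting laws of $q$ converge to that of $q^U$. ∎
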